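# When Enumerative Branching Needs Fewer Nodes than Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A branching tree that enumerates $N$ solutions has $N$ leaves. Merging its equivalent nodes gives a reduced decision diagram, which may or may not be much smaller. We ask how much of the tree is guaranteed to be repetition. For a fixed number $m$ of packing inequalities, or of covering inequalities, on $n$ binary variables, we show that the diagram has at most $n^{O(m)}N^{m/(m+1)}$ nodes under every variable order. The exponent is optimal even if the order is chosen for the instance. With coefficients of both signs, two inequalities can force $N^{1-o(1)}$ nodes. However, we recover an exponent arbitrarily close to $m/(m+1)$ if one solution has, in each inequality, a slack of a large enough constant times the largest absolute coefficient. The upper bounds extend to additively separable inequalities on finite domains. For packing and covering problems, we also construct the diagram with $n^{O(m)}N^{m/(m+1)}$ arithmetic operations, and count the solutions exactly with $n^{O(m)}\sqrt N$.

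**Keywords:** Decision Diagrams · Exact Counting · Integer Programming · Multidimensional Knapsack · Solution Enumeration.

## 1 Introduction

Users of an integer program often want all of its feasible or near-optimal solutions, so that they can compare them or try another objective. Branching finds these solutions one leaf at a time. If we merge nodes that admit the same completions, the tree becomes a decision diagram whose paths are the solutions [20].

Serra [19] studied how to recognize such nodes before branching on them. He noted that a diagram can have fewer nodes than solutions, and that equivalences become more frequent in denser solution sets. This suggests a question: *does a large number of solutions, by itself, force repetition?*

Two examples show what is at stake. Let $u$ and $y$ be the integers written in binary by the first $k$ and the last $k$ of $2k$ variables. The inequality $u+y\le 2^k-1$ has about $4^k/2$ solutions, and the middle layer of its diagram has $2^k$ nodes. If we add the opposite inequality, that layer still has $2^k$ nodes, but only $2^k$ solutions remain. Merging saves a square root in the first case and nothing in the second.

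In this paper, we identify a condition that excludes the second behavior and bound the size of the diagram when it holds.

### 1.1 Contribution

Consider $m$ linear inequalities on $n$ binary variables with $N\ge1$ solutions. First, we prove that packing problems and covering problems have diagrams of size $n^{O(m)}N^{m/(m+1)}$ under every order. Second, we obtain nearly the same exponent for arbitrary signs, provided that some solution has enough slack. This includes the near-optimal solutions of multidimensional knapsacks with comparable weights, once the gap exceeds a constant multiple of the largest profit. Third, for each fixed $m$, we prove that $m/(m+1)$ is optimal even under the best order. Finally, given a solution with enough slack, we construct the diagram within the same bounds. For packing and covering, exact counting and linear optimization take only $n^{O(m)}\sqrt N$ operations.

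## 2 Decision Diagrams

We consider variables $x_1,\dots,x_n$ with domains $D_1,\dots,D_n$ of size at most $q$, where $n,q\ge2$. They are subject to additively separable inequalities

$$f^i(x)=f^i_1(x_1)+\dots+f^i_n(x_n)\le\rho^i,\qquad i=1,\dots,m.\tag{1}$$

Let $S$ be the solution set, and assume that $N=|S|\ge1$.

Fix a variable order. A *prefix* $u$ assigns the first $k$ variables, and a *suffix* $y$ assigns the rest. We write $f(u),f(y)\in\mathbb R^m$ for their contributions to the left-hand sides. The *state* of $u$ is

$$S(u)=\{y: f(y)\le\rho-f(u)\}.$$

A *decision diagram* has layers $0,\dots,n$, a root $r$, and a terminal $t$. Arcs from layer $j-1$ to layer $j$ carry values of the $j$-th variable, and arcs leaving the same node carry different values. Every node lies on an $r$–$t$ path. The *width* is the largest number of nodes in a layer.

The *reduced* diagram [8] has one node for each distinct nonempty state in each layer, and its $r$–$t$ paths are the solutions. We denote its width by $W$, so it has between $W$ and $(n+1)W$ nodes. A diagram is *relaxed* if its $r$–$t$ paths include all solutions [3].

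## 3 Related Work

For one linear inequality, the reduced diagram can be built directly from intervals of equivalent right-hand sides [1, 5]. Hosaka et al. [16] proved that its size is $O(2^{n/2})$ on binary variables, and that this is tight for a prescribed order. For the best order they obtained a lower bound of $2^{\Omega(\sqrt n)}$, which was improved to $2^{\Omega(n^{1-\varepsilon})}$ [21] and extended to more general circuits [11]. Other bounds use the structure of the constraint matrix [14]. Bollig and Wegener [7] studied size in terms of the number of solutions, but for arbitrary Boolean functions. We know of no earlier bound sublinear in $N$ for several inequalities.

The closest technique is due to Dyer [12]. He rounded $m$ binary knapsack constraints to polynomially bounded weights while enlarging the solution set by a factor of at most $(n+1)^m$. Gopalan, Klivans, and Meka [13] used the resulting narrow diagram for deterministic approximate counting. We use the same kind of rounding to bound the exact diagram. Dyer's analysis repairs a violated constraint by removing one item. With mixed signs that may violate another constraint, so we need a different argument.

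Our algorithm is a form of meet in the middle [15], which has been combined with dominance queries for 0–1 programs [17]. Those running times depend on the number of assignments. Clinch et al. [10] count approximately, for a broad class of problems, in about the square root of a suitable upper bound on the count. For packing and covering, we count exactly in about the square root of the count itself.

## 4 Prior Result

For a nonempty state, the vector of *lower ends* $\beta(u)$ is the componentwise maximum of $f(y)$ over $y\in S(u)$. We use Lemma 1 of [19] in the following form.

**Theorem 1 (Serra [19]).** *If $S(u)\ne\emptyset$, then $S(u)=\{y:f(y)\le\beta(u)\}$. Hence two nonempty states in a layer coincide if and only if their lower ends do.*

Indeed, one inclusion follows from the definition and the other from $\beta(u)\le\rho-f(u)$. Each entry of $\beta(u)$ is attained by a suffix in the state. Consequently, *a set $Y$ of suffixes contains at most $|Y|^m$ nonempty states.*

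## 5 The Case of One Inequality

With one inequality, the states in a layer are nested. This well-known property [5, 13, 16] already answers our question.

**Proposition 1.** *If $m=1$, then $W(W+1)/2\le N$ under every variable order.*

*Proof.* The $W$ nested states of a widest layer have sizes at least $1,2,\dots,W$. Choose one prefix for each state. Their completions give at least $1+\dots+W$ distinct solutions. □

The first example in Section 1 attains this bound. The second shows that multiple inequalities require a hypothesis.

## 6 The Case of Multiple Inequalities

We first reduce the question to finding a good relaxed diagram. We then give a condition under which one exists, and finish with lower bounds.

### 6.1 A Bound from Relaxed Diagrams

A node of a relaxed diagram can stand for many states only if it has both many prefixes and many suffixes. In that case, it carries many paths.

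**Lemma 1.** *If a relaxed diagram has width $\omega$ and $P$ paths from $r$ to $t$, then $W\le\omega^{1/(m+1)}P^{m/(m+1)}$ under the same order.*

*Proof.* Fix a layer of the relaxed diagram. For each of its nodes $v$, let $n_v$ be the number of $r$–$v$ paths and $Y_v$ the set of suffixes given by $v$–$t$ paths. Then $\sum_v n_v|Y_v|=P$.

Every prefix $u$ with a nonempty state reaches some $v$, and $S(u)\subseteq Y_v$. By Section 4, the number of nonempty states associated with $v$ is at most

$$\min\{n_v,|Y_v|^m\}\le n_v^{m/(m+1)}\big(|Y_v|^m\big)^{1/(m+1)}=(n_v|Y_v|)^{m/(m+1)}.$$

Summing over at most $\omega$ nodes and using concavity proves the claim. □

For binary variables, the diagram of all assignments has $\omega=1$ and $P=2^n$. Thus we always have

$$W\le2^{mn/(m+1)}.\tag{2}$$

### 6.2 A Sufficient Condition

Opposite inequalities can confine all solutions to a hyperplane, in which case a slight relaxation may add a huge number of assignments. We show that a single solution with enough slack prevents this.

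**Definition 1 (Interior solution).** *For $\eta\ge0$, a solution $\bar x$ is $\eta$-interior if*

$$f^i_j(\bar x_j)-f^i_j(\alpha)\le\eta\,\big(\rho^i-f^i(\bar x)\big)\qquad\text{for all } i,\ j,\text{ and }\alpha\in D_j.$$

Only changes that decrease a left-hand side are restricted. For binary variables and $A\ge0$, the zero vector is $0$-interior for a feasible packing problem $Ax\le b$. Likewise, the all-ones vector is $0$-interior for a feasible covering problem $Ax\ge b$. For binary linear problems with arbitrary signs, a solution is $(1/\sigma)$-interior if each slack is at least $\sigma$ times the largest absolute coefficient of its row.

**Theorem 2.** *Suppose that (1) has an $\eta$-interior solution and that $\tau=(m+1)\eta\le1/2$. Then, under every variable order,*

$$W\le(nq)^{O(m)}\,N^{\frac{m}{(m+1)(1-\tau)}}.$$

*The implied constant is absolute. The exponent of $N$ is less than $1$ if $\eta<1/(m+1)^2$.*

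We begin by normalizing. If row $i$ has zero slack at $\bar x$, then $\bar x_j$ minimizes $f^i_j$ for every $j$, and the row only forbids the values that are not minimizers. We delete those values and replace the row by $0\le1$. In every other row, we subtract $f^i_j(\bar x_j)$ from each term and divide by the slack. The same set $S$ is now described by

$$g^i(x)=\sum_j g^i_j(x_j)\le1,\qquad\text{where } g^i_j\ge-\eta\ \text{ and }\ g^i_j(\bar x_j)=0.\tag{3}$$

We will repair an almost feasible assignment by resetting some of its variables to $\bar x$. These variables must account for the right fraction of every row at once, and they must come from a short list of possible choices. The first of three lemmas provides that list. It applies the linear-algebraic rounding of Beck and Fiala [4] to blocks of variables.

**Lemma 2.** *For every $s\ge1$, there is a family of at most $(2n)^{4s}$ pairs $(J,F)$ of disjoint subsets of $\{1,\dots,n\}$, with $|F|\le s$, that has the following property. For all $b_1,\dots,b_n\in\mathbb R^s$ and $\theta\in[0,1]$, there are a pair in the family and a vector $\lambda\in[0,1]^n$ such that $\lambda=1$ on $J$, $\lambda=0$ outside $J\cup F$, and*

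$$\sum_j\lambda_jb_j=\theta\sum_jb_j.\tag{4}$$

*Proof.* Start with $\lambda_j=\theta$ for all $j$ and one active block $\{1,\dots,n\}$. In each round, split every active block at its midpoint, unless it is a singleton. Treat the common value of $\lambda$ on each resulting block as an unknown in $[0,1]$, keep the other entries fixed, and impose (4). This defines a nonempty polytope. At a vertex, at most $s$ unknowns are fractional. Move to a vertex, keep the fractional blocks active, and freeze the others at $0$ or $1$.

After $\lceil\log_2n\rceil$ rounds, the active blocks are singletons. Let $F$ be their union and $J$ the set frozen at $1$. Each round classifies at most $2s$ blocks in three ways, and these classifications determine $(J,F)$. Hence at most $9^{s\lceil\log_2n\rceil}\le(2n)^{4s}$ pairs can arise. □

Resetting variables erases information. To control the loss, we treat information content as one more row, using the chain rule as in entropy proofs of Shearer's inequality [9].

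**Lemma 3.** *Under the hypothesis of Theorem 2, let $\delta=1/(nq)$ and let $X$ be the set of assignments with $g^i(x)\le1+\delta$ for all $i$. Then*

$$|X|^{1-\tau}\le2\big((2n)^4q\big)^{m+1}N.$$

*Proof.* For $x\in X$, consider the elements of $X$ that agree with $x$ on variables $1,\dots,j-1$. Let $p_j(x)$ be the fraction of them that also agree on variable $j$. Then $\prod_jp_j(x)=1/|X|$.

Put $\theta=\tau+\delta\le1$. For each $x\in X$, apply Lemma 2 with $s=m+1$ to

$$b_j=\big(g^1_j(x_j),\dots,g^m_j(x_j),-\log p_j(x)\big).$$

Let $x'$ equal $\bar x$ on $J\cup F$ and $x$ elsewhere. By (3) and (4),

$$g^i(x')=(1-\theta)g^i(x)-\sum_{j\in F}(1-\lambda_j)g^i_j(x_j)\le(1-\theta)(1+\delta)+\tau\le1.$$

Thus $x'\in S$. The last entries of the vectors $b_j$ are nonnegative, so (4) also gives

$$\prod_{j\in J}p_j(x)\ge|X|^{-\theta}.\tag{5}$$

Call $(J,F,x',x_F)$ the *record* of $x$. There are at most $((2n)^4q)^{m+1}N$ records, and a record determines $x$ outside $J$.

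Fix a record and generate an assignment from left to right. For $j\notin J$, use the recorded value. For $j\in J$, use the $j$-th value of a uniformly random element of $X$ that extends the current prefix, and stop if there is none. Each $x$ with this record is generated with the probability on the left of (5). Therefore, at most $|X|^\theta$ elements share a record, and

$$|X|\le\big((2n)^4q\big)^{m+1}N\,|X|^{\tau+\delta}.$$

Finally, $|X|^\delta\le q^{1/q}\le2$. □

**Lemma 4.** *Under the hypothesis of Theorem 2, every order admits a relaxed diagram of width $(nq)^{O(m)}$ with at most $(nq)^{O(m)}N^{1/(1-\tau)}$ paths. Given $\bar x$, it can be built with $(nq)^{O(m)}$ arithmetic operations.*

*Proof.* Round every term in (3) down to a multiple of $\delta/n$. The solution set of the rounded system contains $S$ and is contained in $X$, so Lemma 3 bounds its size as required.

Each rounded term is at least $-\eta-\delta/n\ge-1$. Along a solution of the rounded system, every partial sum therefore lies in $[-n,n+1]$. This leaves at most $((2n+1)n^2q+1)^m$ vectors of partial sums per layer. Use these vectors as nodes, join them according to the rounded terms, and merge the feasible totals into $t$. Then delete the nodes that lie on no $r$–$t$ path. □

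*Proof (Theorem 2).* Apply Lemma 1 to the diagram of Lemma 4. □

Taking $\eta=0$ gives the first consequence below, which can also be derived from Lemma 1 and Dyer's rounding.

**Corollary 1 (Packing and covering).** *A feasible binary packing or covering problem with $m$ inequalities has $W\le n^{O(m)}N^{m/(m+1)}$ under every order.*

Near-optimal enumeration needs the general theorem, because the bound on the objective opposes the other inequalities.

**Corollary 2 (Near-optimal solutions).** *Consider $\max\{cx:Ax\le b,\ x\in\{0,1\}^n\}$ with $m$ rows, $b\ge0$, $1\le a_{ij}\le\kappa$, and $0\le c_j\le C$. Let $0<\tau\le1/2$ and $\Delta\ge3\kappa(m+2)C/\tau$. Under every order, the reduced diagram of the $N$ solutions within $\Delta$ of the optimum has*

$$W\le n^{O(m)}N^{\frac{m+1}{(m+2)(1-\tau)}}.$$

*Proof.* Let $\eta=\tau/(m+2)$ and $h=\lceil\kappa/\eta\rceil\le2\kappa/\eta$. Remove $h$ items from an optimal solution, or all of them if it has fewer. Either the result is the zero vector, or every packing row has slack at least $\kappa/\eta$. The objective inequality has slack at least $\Delta-hC\ge C/\eta$. Hence the result is $\eta$-interior, and Theorem 2 applies with $m+1$ inequalities. □

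### 6.3 Lower Bounds

We now show that neither Corollary 1 nor (2) can have a smaller exponent, even under the best order. In this subsection, implied constants may depend on $m$.

**Theorem 3.** *For every fixed $m\ge1$ and all large $n$, there is a packing problem with $m$ inequalities and $n$ binary variables such that, under every variable order,*

$$W\ge2^{mn/(m+1)-O(n/\log n)}\ge N^{m/(m+1)-o(1)}.$$

We choose columns so that every order produces many different sums above a certain layer and many different lower ends below it. A few auxiliary variables then shift the right-hand side until the two sets meet.

For large $k$, take $n_0=(m+1)k$ *main* variables, and put $d=\lceil2\sqrt{n_0}\rceil$ and $H=2^{k+d}$.

**Lemma 5.** *There are $w_1,\dots,w_{n_0}\in\{0,\dots,H-1\}^m$ such that:*

*(a) for every row $i$ and every set $R$ of $k$ indices, at most $2^d$ subsets of $R$ have any given sum in row $i$;*

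*(b) for every set $L$ of $mk$ indices, at most $2^d$ subsets of $L$ have any given vector sum.*

*Proof.* Choose all entries independently and uniformly. An affine subspace of dimension $e$ projects injectively on some $e$ coordinates, so it contains at most $2^e$ binary vectors [18]. A violation thus gives $d+1$ affinely independent binary vectors with equal sums. For fixed vectors, this imposes $d$ independent linear equations on a row, which hold with probability at most $H^{-d}$. Since $d^2\ge4n_0$, the probability of any violation is at most

$$m2^{n_0+k(d+1)}H^{-d}+2^{n_0+mk(d+1)}H^{-md}\le(m+1)2^{-2n_0}<1.\qquad\square$$

Let $G=2m(m+1)$. Give the main variables labels $c_j\in\{1,\dots,G\}^m$, using all labels as evenly as possible. Their columns are

$$a_j=Mc_j+w_j,\qquad M=n_0H.$$

Partition the main variables into sets $L$ and $R$ of sizes $mk$ and $k$. Let $U$ be the set of subset sums of the columns in $L$. Let $Z$ be the set of componentwise maxima of nonempty families of subset sums of the columns in $R$. For each $z\in Z$, the set $\{y\in\{0,1\}^R:\sum_{j\in R}a_jy_j\le z\}$ is nonempty and has lower ends $z$.

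**Lemma 6.** *For every such partition, $|U|,|Z|\ge2^{mk-O(\sqrt k)}$.*

*Proof.* Every subset sum of the $w_j$ has entries in $[0,M)$. A subset sum of the $a_j$ therefore determines the corresponding sum of the $w_j$, and Lemma 5(b) gives $|U|\ge2^{mk-d}$.

Each label is used fewer than $2n_0/G^m$ times, so more than $mG^{m-1}$ labels occur in $R$. For each axis, at most $G^{m-1}$ of them are the last occurring label on their line parallel to that axis. Hence some occurring label $c$ is last in no direction. This gives distinct variables $j_1,\dots,j_m\in R$ such that $c_{j_i}$ exceeds $c$ in entry $i$ and agrees with it elsewhere.

Among the subsets of $R\setminus\{j_1,\dots,j_m\}$, choose a family $Y$ with a common sum of labels and

$$|Y|\ge2^{k-m}/(Gk+1)^m.$$

Take any $I_1,\dots,I_m\in Y$ and consider the column sums of the $m$ sets $I_i\cup\{j_i\}$. In row $i$, the $i$-th set has a strictly larger label sum than the others, so it attains the maximum. By Lemma 5(a), this maximum takes at least $|Y|/2^d$ values as $I_i$ varies. The $m$ choices are independent, and thus $|Z|\ge(|Y|/2^d)^m$. □

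Choose a prime $Q$ between $n_0(G+1)M$ and twice that number, so that $Q=2^{k+O(\sqrt k)}$. Both $U$ and $Z$ lie in $\{0,\dots,Q-1\}^m$. By Lemma 6, there is $\mu=2^{-O(\sqrt k)}$ such that $|U|,|Z|\ge\mu Q^m$ for every partition.

We need one list of shifts that works for all partitions. We obtain it by the Fourier argument familiar from random Cayley graphs [2].

**Lemma 7.** *There are $\ell=O(k/\log k)$ vectors $h_1,\dots,h_\ell\in\{0,\dots,Q-1\}^m$ with the following property. For all $U,Z\subseteq\mathbb Z_Q^m$ of size at least $\mu Q^m$, there is $\epsilon\in\{0,1\}^\ell$ for which at least $\mu^2Q^m/2$ pairs $(s,z)\in U\times Z$ satisfy*

$$s+z+\sum_l\epsilon_lh_l\equiv0\pmod Q.$$

*Proof.* Write $\chi(\nu)=\exp(2\pi\mathrm i\nu/Q)$. Choose the $h_l$ independently and uniformly, and define

$$\phi(\xi)=\prod_l\frac{1+\chi(\xi\cdot h_l)}2,\qquad\xi\in\mathbb Z_Q^m.$$

Let $p=\lceil\sqrt k\rceil<Q$. For $\xi\ne0$, each $\xi\cdot h_l$ is uniform modulo $Q$, so binomial expansion gives

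$$\mathbb E\,|\phi(\xi)|^{2p}=\Big(4^{-p}\tbinom{2p}{p}\Big)^\ell\le p^{-\ell/2}.$$

By Markov's inequality, the probability that $|\phi(\xi)|>\mu/2$ for some $\xi\ne0$ is at most

$$Q^m(2/\mu)^{2p}p^{-\ell/2}\le2^{O(k)}k^{-\ell/4}.$$

This is less than $1$ for a suitable $\ell=O(k/\log k)$. Fix vectors for which the event does not occur.

Let $\hat U(\xi)=\sum_{s\in U}\chi(\xi\cdot s)$, and define $\hat Z$ likewise. Averaged over $\epsilon$, the number of pairs is $Q^{-m}\sum_\xi\hat U(\xi)\hat Z(\xi)\phi(\xi)$. Separate the term $\xi=0$, and bound the others by Cauchy–Schwarz and Parseval. The average is at least

$$\frac{|U||Z|}{Q^m}-\frac\mu2\sqrt{|U||Z|}\ \ge\ \frac\mu2\sqrt{|U||Z|}\ \ge\ \frac{\mu^2Q^m}2.\qquad\square$$

*Proof (Theorem 3).* Add $\ell$ auxiliary variables with columns $h_l$. For each row, add $\ell+2$ more with coefficient $Q$ in that row and $0$ elsewhere. Set every right-hand side to $(\ell+2)Q$.

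Given any order, consider the layer just after the $mk$-th main variable. It defines a partition $(L,R)$, for which we take $\epsilon$ and the pairs from Lemma 7. Their integer sums $s+z$ lie in $[0,2Q)^m$ and are congruent modulo $Q$. Hence at least

$$2^{-m-1}\mu^2Q^m\ge2^{mk-O(\sqrt k)}$$

pairs have a common sum $\rho'$, and these pairs have distinct vectors $z$.

Every entry of $\rho-\sum_l\epsilon_lh_l-\rho'$ is a multiple of $Q$ between $0$ and $(\ell+2)Q$. We can therefore assign all auxiliary variables so that the right-hand side left for the main variables is $\rho'$.

For each pair with $s+z=\rho'$, form a prefix from an assignment to $L$ with sum $s$ and the chosen auxiliary values above the layer. Restrict its state to the chosen auxiliary values below the layer. The result is $\{y:\sum_{j\in R}a_jy_j\le z\}$, which is nonempty and has lower ends $z$. These prefixes thus have distinct nonempty states.

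The construction uses $(m+1)k+O(k/\log k)$ variables. Take the largest $k$ that fits and pad with zero columns. Then $k=n/(m+1)-O(n/\log n)$, which proves the first inequality. The second follows from $N\le2^n$. □

Lemma 5 also shows that a good variable order cannot replace the hypothesis of Theorem 2.

**Proposition 2.** *For all large even $n$, there are two linear inequalities on $n$ binary variables with $N\ge2^{n/2-O(\sqrt n)}$ solutions and $W\ge N2^{-O(\sqrt n)}$ under every order.*

*Proof.* Apply Lemma 5 with one row and $k=n/2$. Some equation $\sum_jw_jx_j=b$ has at least $2^n/(nH)$ solutions, and we write it as two inequalities. Under any order, each node of the middle layer corresponds to one partial sum. It has at most $2^d$ prefixes and $2^d$ suffixes, so $N\le4^dW$. □

## 7 Computational Consequences

A small diagram saves little time if we must enumerate all solutions to find it. Serra [19] makes the equivalence test exact by preprocessing every suffix in the last few layers. We instead preprocess the nodes of a relaxed diagram that have few suffixes, in whichever layer they occur.

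We count arithmetic operations, including comparisons and rounding. For rational data, the bit complexity is larger by a polynomial factor in the input length.

We also use range trees [6]. Given $p$ points in $\mathbb R^m$ with weights in a commutative semigroup, a range tree is built with $p(\log_2 4p)^{O(m)}$ operations. It returns the combined weight of the points in any orthant with $(\log_2 4p)^{O(m)}$ operations.

**Theorem 4.** *Suppose that we are given an $\eta$-interior solution of (1), with $\tau=(m+1)\eta\le1/2$, and let $T=N^{1/(2(1-\tau))}$.*

*(a) With $(nq)^{O(m)}T$ operations, we can compute $N$ exactly and optimize a given additively separable function over $S$.*

*(b) With $(nq)^{O(m)}(T+W)$ operations, we can construct the reduced diagram for any given order.*

*Proof.* Build the relaxed diagram of Lemma 4. In one bottom-up pass, compute the number $|Y_v|$ of suffixes of each node $v$, including $P=|Y_r|$. Then $\sqrt P\le(nq)^{O(m)}T$. Call $v$ *light* if $|Y_v|\le\sqrt P$, and *heavy* otherwise. The terminal is light, as are all descendants of a light node.

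For each light node $v$, list $Y_v$ and store the points $f(y)$, for $y\in Y_v$, in a range tree. If a prefix $u$ reaches $v$, then

$$S(u)=\{y\in Y_v:f(y)\le\rho-f(u)\}.$$

One query thus returns $|S(u)|$ and, if the state is nonempty, its lower ends and a best completion. A prefix that leaves the relaxed diagram has an empty state.

A prefix that reaches a heavy node extends to more than $\sqrt P$ paths. Different prefixes of the same length extend to different paths, so each layer has fewer than $\sqrt P$ such prefixes. They form an initial part of the branching tree. Traverse this part and compute the count, lower ends, and best completion of each prefix from those of its children. A child outside this part either reaches a light node or has an empty state. Store the results. The answers for the empty prefix prove (a).

We can now obtain the lower ends of any prefix, or learn that its state is empty, with $(nq)^{O(m)}$ operations. To prove (b), run a depth-first search that keeps a dictionary of lower ends for each layer. Discard a prefix if its state is empty, merge it if its lower ends are already present, and branch on it otherwise. By Theorem 1, this search explores each node of the reduced diagram exactly once, with at most $q$ queries per node. □

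For binary packing and covering problems, the interior solution is known and $\tau=0$. Part (a) then takes $n^{O(m)}\sqrt N$ operations. By Corollary 1, part (b) takes $n^{O(m)}N^{m/(m+1)}$.

## 8 Conclusion

This paper asked when having many solutions forces a branching tree to repeat itself. For a fixed number $m$ of binary packing or covering inequalities, the reduced diagram has at most $N^{m/(m+1)}$ nodes up to a polynomial factor, and choosing the order cannot improve that exponent in general. For mixed signs, no exponent below $1$ holds without a hypothesis, but one sufficiently interior solution gives an exponent close to $m/(m+1)$. When such a solution is known, the saving in size is also a saving in time.

These guarantees are asymptotic, and we have not tested the algorithm. Because of the factor $(nq)^{O(m)}$, they are informative for problems with few inequalities and many solutions. We do not know whether the factor $1/(1-\tau)$ in Theorem 2 is necessary for small $\tau$. Another open question is whether the exponent $m/(m+1)$ can be improved when each node may choose its own branching variable.
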